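# Minimax Rates for Doubly Robust Functionals of Inverse Problems over General Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of linear functionals of solutions to ill-posed conditional moment equations, such as causal effects identified by instruments or proxies, when the bridge functions are learned over general function classes. Existing guarantees require the complexity $\delta$ of the classes to vanish at a speed that depends on the order $\beta$ of a source condition. It has been unknown whether these requirements are necessary. We show that the minimax rate is
$$n^{-1/2}+\delta^{\,2-1/(1+b)},$$
where $b$ can be smaller than $\beta$. The source condition writes a bridge function as an iterated conditional expectation, and we call the intermediate functions *witnesses*. If the classes contain $k$ witnesses, then $b=\min\{\beta,2k+1\}$ under the usual closedness assumption, and $b=k$ without it. One doubly robust estimator attains this rate without knowing $\beta$, whether closedness holds, or which bridge is regular. The lower bound holds in a proxy causal model in which both bridges are regular. In particular, under realizability and closedness alone, root-$n$ estimation requires $\delta\lesssim n^{-1/3}$ however strong the source condition is.

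## 1 Introduction and related works

Many causal quantities are averages of a function that is defined only through an integral equation. This is the case in nonparametric instrumental variable regression [1] and in proxy causal learning [2]. Such a quantity can be computed from an *outcome bridge*, which solves the equation, or from a *treatment bridge*, which solves its adjoint. Doubly robust (DR) estimators combine the two, and their bias is bilinear in the two estimation errors [3, 4, 5]. Both equations involve an unknown conditional expectation operator $T$ and are typically ill-posed, so a small residual need not imply a small error.

One line of work learns the bridges adversarially over general classes, such as sparse models or neural networks [6]. Its guarantees depend on a complexity parameter $\delta$, equal to $\sqrt{d/n}$ for classes of cardinality $e^d$. Kallus, Mao and Uehara [7] estimate the functional with error of order $\delta$ when both bridges belong to the classes. Bennett et al. [8] obtain root-$n$ inference when $\delta=o(n^{-1/3})$. They assume a source condition of order one and *closedness*, meaning that $T$ maps the hypotheses into a known class. For a single bridge, [9] obtains the $L_2$ rate $\delta^{1/2}$ without closedness.

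The closest work to ours is that of Bennett et al. [10]. If either bridge satisfies a source condition of order $\beta$, they obtain root-$n$ inference when $\delta=o(n^{-\alpha})$, where
$$\alpha=\min\left\{\frac{1+\min(\beta,1)}{2+4\min(\beta,1)},\ \frac{1+\beta}{4\beta}\right\}.\tag{1}$$
Besides closedness, they assume convex classes that contain Tikhonov-regularized versions of the bridge. They approach the smaller exponent $(1+\beta)/(2+4\beta)$ under an additional comparison between $L_\infty$ and $L_2$ norms. Later work tunes the regularization adaptively [11], carries such rates to new estimands [12], or uses a model for the conditional density that defines $T$ [13].

These results are upper bounds. To our knowledge, it has remained open whether their thresholds reflect the problem or the method. The answer is not automatic, since higher-order corrections can beat DR estimators over smooth classes [14]. The structure-agnostic lower bounds of [15, 16] concern nuisances such as regression functions and involve no inverse problem.

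In this work, we determine the minimax rate. Our contributions are: (i) we give a DR estimator with error $n^{-1/2}+\delta^{2-1/(1+b)}$, which needs neither convexity nor realizability of regularized solutions; (ii) we prove a matching lower bound for every source order and every number of witnesses, with and without closedness; (iii) we show that, under closedness, $\lceil(\beta-1)/2\rceil$ witnesses are necessary and sufficient for the exponent $(1+\beta)/(2+4\beta)$, which is smaller than (1) for all $\beta>1$; and (iv) we find the minimax $L_2$ rate $\delta^{b/(1+b)}$ for the bridge itself, which shows that the rate of [9] is optimal.

Section (2) describes the model, Section (3) the estimator, and Section (4) the minimax results. Section (5) compares the thresholds with earlier ones, and Section (6) concludes. Proofs are in the Supplementary Material (S.M.).

## 2 Problem setting and identification

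We observe an even number $n$ of i.i.d. copies of $O\sim P$. The variables $X$ and $Z$ are known functions of $O$. Norms and inner products of functions are those of $L_2(P)$. Let
$$Th=\mathbb E[h(X)\mid Z],\qquad T^*q=\mathbb E[q(Z)\mid X],\qquad |T|=(T^*T)^{1/2}.$$
These operators have norm at most one. Throughout, $B\ge3$ is a known constant.

**Assumption 2.1 (Moment maps).** The known maps $m(O;h)$ and $\ell(O;q)$ are linear in $h$ and $q$. They satisfy $|m(O;h)|\le B\|h\|_\infty$ and $\mathbb E[m(O;h)^2]\le B^2\|h\|^2$, and likewise for $\ell$.

It follows that $\mathbb E[m(O;h)]=\langle\alpha_0,h\rangle$ and $\mathbb E[\ell(O;q)]=\langle r_0,q\rangle$ for unknown functions $\alpha_0$ and $r_0$.

**Definition 2.2.** An outcome bridge solves $Th_0=r_0$, and a treatment bridge solves $T^*q_0=\alpha_0$. The target is $\theta=\mathbb E[m(O;h_0)]=\langle q_0,Th_0\rangle$. Its value does not depend on which solutions are chosen.

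For instrumental variables, $\ell(O;q)=Yq(Z)$. In the *proxy problem*, $O=(S,A,W,V,Y)$ consists of covariates, a binary treatment, an outcome proxy, a treatment proxy and an outcome. We put $X=(S,W)$ and $Z=(S,V)$ when $A=1$, and set both to a dummy symbol when $A=0$. The moment maps are $m(O;h)=h(S,W)$ and $\ell(O;q)=AYq(Z)$. Under the usual proxy assumptions, $\theta$ is the counterfactual mean $\mathbb E[Y(1)]$ [3, 7].

### 2.1 Function classes

The learner has a class $\mathcal H$ of functions of $X$ and a class $\mathcal Q$ of functions of $Z$, both bounded by $B$. It also has critic classes $\mathcal F_X\supseteq\mathcal H-\mathcal H$ and $\mathcal F_Z\supseteq\mathcal Q-\mathcal Q$ of functions of $X$ and $Z$, bounded by $2B$. Each of the four classes has at most $e^d$ elements, where $\log n\le d\le n$. We set
$$\delta=\sqrt{d/n}.$$
Infinite classes are treated in Remark (A.2).

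**Assumption 2.3 (Realizability).** There are bridges $h_0\in\mathcal H$ and $q_0\in\mathcal Q$.

**Assumption 2.4 (Closedness).** $T(\mathcal H-\mathcal H)\subseteq\mathcal F_Z$ and $T^*(\mathcal Q-\mathcal Q)\subseteq\mathcal F_X$.

We always impose realizability, and we study the problem both with and without closedness.

### 2.2 Source conditions and their witnesses

The source condition of order $\beta$ states that $h_0=|T|^\beta\psi$ with $\|\psi\|\le B$. If $\beta\ge1$, it implies $h_0=T^*g_1$ for some $g_1$. If $\beta\ge2$, we may further write $g_1=Tg_2$, and so on. Let $T_j=T$ for even $j$ and $T_j=T^*$ for odd $j$.

**Definition 2.5.** Let $k\ge0$ be an integer and let $\beta\ge k$. The bridge $h_0$ is *$(k,\beta)$-regular* if there are functions $g_0=h_0,g_1,\dots,g_k$, in $\mathcal H$ for even indices and in $\mathcal Q$ for odd indices, such that
$$g_{j-1}=T_jg_j\quad(1\le j\le k),\qquad g_k=|T_k|^{\beta-k}\psi,\quad\|\psi\|\le B.\tag{2}$$
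We call $g_1,\dots,g_k$ witnesses. Regularity of $q_0$ is defined by exchanging $(h_0,T,\mathcal H)$ with $(q_0,T^*,\mathcal Q)$.

By the polar decomposition of $T$, square-integrable functions satisfying (2) exist exactly when the source condition of order $\beta$ holds. The definition adds only that $k$ of them lie in the classes. For $k=0$ it adds nothing.

**Remark 2.6.** The assumption in [9] that the Lagrange multiplier is realizable is the case $k=1$. The strong identification condition of [8] likewise supplies one witness for $q_0$. In [10], the auxiliary functions are instead Tikhonov iterates such as $h_\lambda=(T^*T+\lambda)^{-1}T^*Th_0$. The two assumptions are related, because the minimum-norm first witness is $\lim_{\lambda\to0}T(h_0-h_\lambda)/\lambda$, but they are not nested.

### 2.3 Doubly robust identification

We use the following known identity; see [3, 4, 10], and [5] for a version conditional on a continuous treatment.

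**Lemma 2.7.** For all square-integrable $h$ and $q$,
$$\mathbb E[m(O;h)+\ell(O;q)-q(Z)h(X)]=\theta-\langle q-q_0,T(h-h_0)\rangle.$$

*Proof.* Both sides equal $\langle q_0,Th\rangle+\langle q,Th_0\rangle-\langle q,Th\rangle$. ∎

## 3 Doubly robust estimation with witnesses

The equations $g_{j-1}=T_jg_j$ are conditional moment restrictions, so they can be tested along with the bridge equation. We therefore fit each bridge jointly with its witnesses. No estimate of $T$ or of the density ratio $\alpha_0$ is needed.

Let $\mathbb E_1$ and $\mathbb E_2$ denote averages over the two halves of the sample, and put $\|f\|_n^2=\mathbb E_1[f^2]$. Consider a tuple $g=(g_0,\dots,g_k)\in\mathcal H\times\mathcal Q\times\mathcal H\times\cdots$. Its residuals are
$$\rho_0(g;f)=fg_0-\ell(O;f),\qquad \rho_j(g;f)=f\,(g_j-g_{j-1})\quad(1\le j\le k).$$
A *level-$j$ critic* is a function $f\in\mathcal F_Z-\mathcal F_Z$ for even $j$, or $f\in\mathcal F_X-\mathcal F_X$ for odd $j$. The tuple is *feasible* if, for every $j$ and every level-$j$ critic,
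$$|\mathbb E_1[\rho_j(g;f)]|\le\Lambda\delta\,(\|f\|_n+\delta).\tag{3}$$
The constant $\Lambda$ depends only on $B$ and is fixed in Lemma (A.1).

> **Algorithm 1**
>
> **Input:** The sample, the four classes, and the depth $k$.
>
> 1. Find a feasible tuple $\hat g$ minimizing $\|\hat g_k\|_n$, and set $\hat h=\hat g_0$. If there is none, let $\hat h$ be any element of $\mathcal H$ satisfying (3) for $j=0$. If that also fails, take any element of $\mathcal H$.
> 2. Obtain $\hat q$ in the same way, after exchanging $(X,\mathcal H,\ell)$ with $(Z,\mathcal Q,m)$.
> 3. Return $\hat\theta=\mathbb E_2[m(O;\hat h)+\ell(O;\hat q)-\hat q(Z)\hat h(X)]$.

Self-normalized residual tests like (3) were used in offline reinforcement learning by Zanette and Wainwright [17]. Minimizing a norm subject to a residual constraint is classical for known operators [18], and [10] uses a constrained form of Tikhonov regularization.

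## 4 Minimax results

Define the *usable order*
$$b=\begin{cases}\min\{\beta,\,2k+1\}&\text{with closedness},\\ k&\text{without closedness}.\end{cases}\tag{4}$$
Below, $c$, $C$ and $n_0$ are positive constants depending only on $(k,\beta,B)$.

**Theorem 4.1 (Upper bound).** Suppose that Assumptions (2.1) and (2.3) hold and that **at least one** of $h_0,q_0$ is $(k,\beta)$-regular. Then Algorithm (1) satisfies
$$\mathbb E|\hat\theta-\theta|\le C\left(n^{-1/2}+\delta^{\,2-1/(1+b)}\right).$$
If $h_0$ is $(k,\beta)$-regular, then also $\mathbb E\|\hat h-h_0\|\le C\delta^{\,b/(1+b)}$.

**Theorem 4.2 (Lower bound).** Fix $k$ and $\beta\ge k$, and fix whether closedness is imposed. Let $n\ge n_0$ and $\log n\le d\le n$. There are a proxy problem, classes of cardinality at most $e^d$, and a family $\mathcal P$ of laws such that
$$\inf_{\tilde\theta}\sup_{P\in\mathcal P}\mathbb E|\tilde\theta-\theta|\ge c\left(n^{-1/2}+\delta^{\,2-1/(1+b)}\right).$$
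Every $P\in\mathcal P$ satisfies Assumptions (2.1) and (2.3), satisfies closedness if it is imposed, and has **both** bridges $(k,\beta)$-regular. Each arises from a latent-confounder model with propensities in $[1/3,2/3]$ and $\theta=\mathbb E[Y(1)]$. For $\beta>0$, there is also such a family with
$$\inf_{\tilde h}\sup_{P\in\mathcal P}\mathbb E\|\tilde h-h_0\|\ge c\,\delta^{\,b/(1+b)}.$$

Theorem (4.1) is proved in S.M. (A), and Theorem (4.2) in S.M. (B) and (C). Together they give the exact threshold.

**Corollary 4.3.** In the worst case over problems and classes of cardinality at most $e^d$, the minimax risk is of order $n^{-1/2}+\delta^{2-1/(1+b)}$. This holds whether one bridge or both are assumed regular. The root-$n$ rate is attainable if and only if
$$\delta\lesssim n^{-\frac{1+b}{2+4b}},\qquad\text{equivalently}\qquad d\lesssim n^{\frac b{1+2b}}.$$

**Remark 4.4 (Saturation).** For a known operator, penalizing a smoothness norm of order $k$ is optimal up to smoothness $2k+1$ [19]. That limit belongs to the method, and a different regularizer removes it. Theorem (4.2) shows that, for an unknown operator, the same limit binds every estimator. The source condition depends on how $T$ acts outside the classes, and this part of $T$ can be changed without detection.

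**Remark 4.5 (Inference).** Given the first half of the sample, $\hat\theta$ is an average of bounded i.i.d. variables. The proof shows that its bias is at most $C\delta^{2-1/(1+b)}$ with probability at least $1-1/n$. Suppose this bound is $o(n^{-1/2})$ and the conditional variance of the summands stays bounded away from zero. Then the Berry–Esseen theorem shows that the Wald interval is asymptotically valid. We make no claim of efficiency.

## 5 Comparison with existing guarantees

The table lists exponents $\alpha$ in the requirement $\delta\lesssim n^{-\alpha}$ for root-$n$ estimation. A smaller exponent allows richer classes.

| Witnesses | Closedness | Source order | Earlier sufficient exponent | Exact exponent |
|---|---|---|---|---|
| 0 | no | any | $1/2$ [7] | $1/2$ |
| 1 | no | $\beta\ge1$ | $1/2$ [7] | $1/3$ |
| 2 | no | $\beta\ge2$ | $1/2$ [7] | $3/10$ |
| 0 | yes | $\beta\le1$ | $\frac{1+\beta}{2+4\beta}$ [10]† | $\frac{1+\beta}{2+4\beta}$ |
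| 0 | yes | $\beta>1$ | $1/3$ [10]† | $1/3$ |
| 1 | yes | $\beta=2$ | $1/3$ [8], [10]† | $3/10$ |
| 1 | yes | $\beta=3$ | $1/3$ [8], [10]† | $2/7$ |
| 2 | yes | $\beta=5$ | $3/10$ [10]† | $3/11$ |

Entries marked † assume convexity and realizable Tikhonov iterates in place of witnesses. The fifth row uses a single iterate. When the regular bridge is known in advance, [10] improves the last two earlier exponents to $5/16$ and $7/24$, which are still larger than ours.

For $\beta>3$, the exponent (1) is below $1/3$. The fifth row shows that, over general classes, no such gain is possible from realizability, closedness and the source condition alone.

## 6 Discussion and conclusion

We have determined the minimax rate for DR functionals of inverse problems over general classes. The useful part of a source condition is set by the witnesses that the learner can represent. Each witness is worth one order without closedness. Closedness supplies one order by itself and doubles the value of every witness.

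The result has three limitations. First, the lower bound is a worst case over classes, and the hard classes are not convex. Faster rates may be possible for linear sieves or other convex classes. Second, we do not determine the exact rate for $\beta>1$ when Tikhonov iterates replace witnesses. Third, Algorithm (1) is a constrained search over the classes, and we give no running-time guarantee.

---

# Supplementary Material

Section (A) proves the upper bound. Section (B) constructs matrices that satisfy a source condition but conceal it on average. Section (C) embeds them in a causal model and proves the lower bound.

## A Proof of the upper bound

### A.1 Concentration

**Lemma A.1.** There are $\Lambda$ and $C$, depending only on $B$, and an event of probability at least $1-1/n$ on which the following statements hold for both fits in Algorithm (1).

1. Every tuple whose residuals all have mean zero is feasible.
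2. Whenever (3) holds, $|\mathbb E[\rho_j(g;f)]|\le C\delta(\|f\|+\delta)$.
3. $|(\mathbb E_1-\mathbb E)[fg]|\le C\delta(\|f\|+\delta)$ for every critic $f$ and every $g\in\mathcal H\cup\mathcal Q$.

*Proof.* For each critic $f$, consider the variables $f^2$, $fg$ with $g\in\mathcal H\cup\mathcal Q$, and whichever of $m(O;f)$ and $\ell(O;f)$ is defined. There are at most $8e^{3d}$ such variables $\zeta$. Each satisfies $|\zeta|\le16B^2$ and $\mathbb E[\zeta^2]\le16B^2\|f\|^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-d}\ge1-1/n$, all of them satisfy
$$|(\mathbb E_1-\mathbb E)[\zeta]|\le C_0\delta(\|f\|+\delta),$$
where $C_0$ depends only on $B$. This gives statement 3.

Taking $\zeta=f^2$ shows that $\|f\|+\delta$ and $\|f\|_n+\delta$ agree up to a factor $C_1$ depending only on $B$. Each residual is a difference of two of the variables $\zeta$. Statements 1 and 2 follow with $\Lambda=2C_0C_1$. ∎

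**Remark A.2.** The cardinality of the classes enters the upper bound only through this lemma. The lemma also holds for classes with a $1/n$-net of size $e^d$ in the supremum norm, since discretization costs $O(1/n)=O(\delta^2)$. In that case it suffices to minimize $\|\hat g_k\|_n^2$ to within $\delta^2$.

### A.2 Error of a regular bridge

**Lemma A.3.** If $h_0$ is $(k,\beta)$-regular, then $\|\hat h-h_0\|\le C\delta^{b/(1+b)}$ on the event of Lemma (A.1).

*Proof.* The true tuple $g$ of Definition (2.5) is feasible, so $\hat g$ exists. Put $\Delta_j=\hat g_j-g_j$, $\Delta_{-1}=0$ and $e_j=\|\Delta_j\|+\delta$. Then $e_{-1}=\delta$ and $\delta\le e_j\le2B+1$. By Lemma (A.1), for $0\le j\le k$ and every level-$j$ critic $f$,
$$|\langle f,\,T_j\Delta_j-\Delta_{j-1}\rangle|\le C\delta(\|f\|+\delta).\tag{5}$$

*Step 1: the errors are nearly log-convex.* Let $0\le j<k$. Since the critic classes contain zero, $\Delta_j$ is a level-$(j+1)$ critic and $\Delta_{j+1}$ is a level-$j$ critic. Applying (5) twice and using $T_{j+1}^*=T_j$, we obtain
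$$\|\Delta_j\|^2\le\langle T_j\Delta_j,\Delta_{j+1}\rangle+C\delta e_j\le\langle\Delta_{j-1},\Delta_{j+1}\rangle+C\delta(e_j+e_{j+1}).$$
Hence $e_j^2\le Ce_{j-1}e_{j+1}+C\delta e_j$. Young's inequality and $\delta^2\le e_{j-1}e_{j+1}$ then give
$$e_j^2\le Ce_{j-1}e_{j+1}.$$
It follows that $e_0/e_{-1}\le C^je_j/e_{j-1}$ for $0\le j\le k$. Multiplying these $k+1$ inequalities yields
$$e_0\le C\,\delta^{k/(k+1)}e_k^{1/(k+1)}.\tag{6}$$
Since $e_k$ is bounded, this proves the lemma without closedness.

*Step 2: closedness controls $k+1$ applications of the operator.* Under Assumption (2.4), the function $f=T_j\Delta_j-\Delta_{j-1}$ is itself a level-$j$ critic. Then (5) gives $\|T_j\Delta_j-\Delta_{j-1}\|\le C\delta$. Since $\|T\|\le1$, telescoping gives
$$\big\||T_k|^{k+1}\Delta_k\big\|=\|T_0T_1\cdots T_k\Delta_k\|\le\sum_{j=0}^k\|T_j\Delta_j-\Delta_{j-1}\|\le C\delta.\tag{7}$$

*Step 3: the minimum-norm choice.* Minimality gives $\mathbb E_1[\Delta_k(\hat g_k+g_k)]\le0$. By statement 3 of Lemma (A.1),
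$$\|\Delta_k\|^2\le2|\langle g_k,\Delta_k\rangle|+C\delta e_k.$$
Put $\gamma=b-k=\min\{\beta-k,k+1\}$ and $\tau=\gamma/(k+1)\in[0,1]$. By (2), $g_k=|T_k|^\gamma\psi'$ with $\|\psi'\|\le B$. Hölder's inequality for the spectral measure of $|T_k|$, together with (7), gives
$$|\langle g_k,\Delta_k\rangle|\le B\big\||T_k|^\gamma\Delta_k\big\|\le Ce_k^{1-\tau}\delta^\tau.$$
Also $\delta e_k\le Ce_k^{1-\tau}\delta^\tau$, because $\delta$ and $e_k$ are bounded. Thus $e_k^2\le Ce_k^{1-\tau}\delta^\tau$, that is, $e_k\le C\delta^{\gamma/(k+1+\gamma)}$. Substituting into (6) gives the exponent
$$\frac k{k+1}+\frac{\gamma}{(k+1)(k+1+\gamma)}=\frac{k+\gamma}{k+1+\gamma}=\frac b{1+b}.\qquad∎$$

### A.3 Proof of Theorem (4.1)

By symmetry, assume that $h_0$ is regular, and work on the event of Lemma (A.1). The function $q_0$ passes the level-$0$ tests of the second fit. Hence $\hat q$ passes them too, whether or not $q_0$ has witnesses. Using the critic $\hat h-h_0$ and Lemma (A.3),
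$$|\langle T^*(\hat q-q_0),\hat h-h_0\rangle|\le C\delta(\|\hat h-h_0\|+\delta)\le C\delta^{2-1/(1+b)}.$$
By Lemma (2.7), this bounds the bias of $\hat\theta$ given the first half of the sample. Its conditional variance is at most $C/n$. Outside the event, all errors are bounded by a constant and contribute at most $C/n$ to the risks. ∎

## B Matrices that conceal a source condition

The construction has a signal $\chi\in\{-1,0,1\}$ and a pair of masking signs $\xi=(\xi_1,\xi_2)\in\{\pm1\}^2$. We match spectral moments and then alter an operator outside a Krylov space. The second device is familiar from oracle lower bounds for linear equations [20].

**Lemma B.1.** Let $b$ be as in (4) and $N=4k+9$. For every $s\in(0,1]$ there are vectors $\varphi_{\chi,j}\in\mathbb R^N$, for $-1\le j\le k$, that are affine in $\chi$, and $N\times N$ matrices $L=L_{\chi,\xi}$, $R=R_{\chi,\xi}$ and $K=L^\top R$, with the following properties.

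(a) $\|L\|,\|R\|\le1/(4N)$ and $\|\varphi_{\chi,j}\|\le1/(16\sqrt N)$.

(b) For $0\le j\le k$, each of $K$, $K^\top$ and $R^\top R$ maps $\varphi_{\chi,j}$ to $\varphi_{\chi,j-1}$. If closedness is imposed, each also maps $\varphi_{\chi',j}$ to $\varphi_{\chi',j-1}$ for every $\chi'$.

(c) $K$ is invertible, and $|K|^{k-\beta}\varphi_{\chi,k}$ and $|K^\top|^{k-\beta}\varphi_{\chi,k}$ have norm at most one.

(d) The average $\bar K$ of $K$ over $\xi$ does not depend on $\chi$.

(e) There is $\Gamma\ge cs^{2b+1}$ such that, for both $\chi=\pm1$,
$$\|\varphi_{\chi,-1}-\varphi_{0,-1}\|\le Cs^{b+1},\qquad\|\varphi_{\chi,0}-\varphi_{0,0}\|\ge cs^b,$$
$$\langle\varphi_{\chi,0},\varphi_{\chi,-1}\rangle=\langle\varphi_{0,0},\varphi_{0,-1}\rangle+\Gamma.$$

*Proof.* It suffices to obtain $\|L\|,\|R\|\le6$, with the vector norms in (a) and (c) bounded by some constant $C$. Indeed, we may then multiply $L$ and $R$ by $\kappa=1/(24N)$ and $\varphi_{\chi,j}$ by $\eta\kappa^{2(k-j)}$. This preserves (b), (d) and (e), and gives (a) and (c) for a small constant $\eta$.

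*Common ingredients.* Fix $\nu=2k+4$ equally spaced points $\sigma_1,\dots,\sigma_\nu$ in $[1/2,1]$. Lagrange interpolation gives weights $\omega=(\omega_l)$ such that
$$\sum_l\omega_l\sigma_l^j=s^j\qquad(0\le j\le2k+3).\tag{8}$$
They satisfy $|\omega_l|\le G$ for some $G\ge1$ depending only on $k$. Write $\mathbb R^N=\mathbb R\oplus\mathbb R^\nu\oplus\mathbb R^\nu$, and set
$$D=\operatorname{diag}(s,\sigma,\sigma),\qquad a=\frac{s^{b-k}}{2G}.$$
Note that $1+a^2\omega_l>0$ for all $l$.

In each case below we choose vectors $t$ and $p$ such that $\|t\|\le C$, the first coordinate of $p$ is $1$, and
$$\langle t,D^jp\rangle=0\quad(j\ge0),\qquad\|D^jp\|\le Cs^j\quad(0\le j\le k+1).$$
We then define
$$\varphi_{\chi,j}=D^{k-j}(t+\chi ap).$$
These vectors are bounded. They satisfy (e), because $a\|D^{k+1}p\|\le Cs^{b+1}$, $a\|D^kp\|\ge as^k$, and $\Gamma=a^2\langle p,D^{2k+1}p\rangle\ge a^2s^{2k+1}$. It remains to choose $t,p,L,R$ and check (b), (c) and (d).

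*Case i: closedness and $\beta\le2k+1$.* Here $b=\beta$. Take $t=0$, $p=(1,0,0)$ and $L=R=D^{1/2}$. Then $K=D$, so (b) and (d) hold. Property (c) follows from $D^{k-\beta}\varphi_{\chi,k}=\chi p/(2G)$.

*Case ii: closedness and $\beta>2k+1$.* Here $a=s^{k+1}/(2G)$. Take
$$t=t^0=\Big(0,\big(\sqrt{1+a^2\omega_l}\big)_l,0\Big),\qquad p=p^0=(1,0,a\omega).$$
These vectors have disjoint supports, and $\|D^jp\|^2\le s^{2j}+a^2\|\omega\|^2\le Cs^{2j}$ for $j\le k+1$. For $\chi=\pm1$, also define
$$t^\chi=(-\chi a,\mathbf 1,0),\qquad p^\chi=(1,\chi a\omega,0).$$
By (8), for all three values of $\chi$ and all $j\le2k+3$,
$$\langle t^\chi,D^jt^\chi\rangle=a^2s^j+\sum_l\sigma_l^j,\qquad\langle p^\chi,D^jp^\chi\rangle=s^j+a^2\sum_l\omega_l^2\sigma_l^j,\qquad\langle t^\chi,D^jp^\chi\rangle=0.\tag{9}$$
Thus the Gram matrix of $\{D^jt^\chi,D^jp^\chi:0\le j\le k+1\}$ does not depend on $\chi$. Consequently, there are orthogonal matrices $\Omega_\chi$ with
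$$\Omega_\chi D^jt^\chi=D^jt,\qquad\Omega_\chi D^jp^\chi=D^jp\qquad(0\le j\le k+1).$$
Let $D_\chi=\Omega_\chi D\Omega_\chi^\top$. Let $\Pi$ be the orthogonal projection onto the span of $\{D^jt,D^jp:0\le j\le k+1\}$. Then $D_\chi$ agrees with $D$ on $D^jt$ and $D^jp$ for $j\le k$. Moreover, $\Pi D_\chi\Pi=\Pi D\Pi$, because (9) holds up to order $2k+3$.

Define the symmetric orthogonal matrices $J_{\pm1}=\Pi\pm(I-\Pi)$, and set
$$L=D_\chi^{1/2}J_{\xi_1},\qquad R=D_\chi^{1/2}J_{\xi_2},\qquad\text{so that}\qquad K=J_{\xi_1}D_\chi J_{\xi_2}.$$
The matrices $J_{\pm1}$ fix the range of $\Pi$, so (b) holds for every $\chi'$. Averaging over $\xi$ gives $\bar K=\Pi D\Pi$, which is (d).

For (c), note that $|K|=J_{\xi_2}D_\chi J_{\xi_2}$ and $|K^\top|=J_{\xi_1}D_\chi J_{\xi_1}$. Also $\varphi_{\chi,k}=\Omega_\chi(t^\chi+\chi ap^\chi)$. Both norms in (c) therefore equal
$$\|D^{k-\beta}(t^\chi+\chi ap^\chi)\|.$$
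The first coordinate of $t^\chi+\chi ap^\chi$ is zero, and all other eigenvalues of $D$ are at least $1/2$. The norm is thus at most $2^{\beta-k}\|\varphi_{\chi,k}\|\le C$.

*Case iii: no closedness.* Here $b=k$ and $a=1/(2G)$. Take $t=(0,\mathbf 1,0)$ and $p=(1,0,0)$. Let $\Pi_\chi$ project onto the span of $\varphi_{\chi,0},\dots,\varphi_{\chi,k}$. A vector in this span has the form $x=F(D)\varphi_{\chi,k}$ for a polynomial $F$ of degree at most $k$. By (8),
$$\langle x,D^ix\rangle=\sum_l(1+\chi^2a^2\omega_l)\,\sigma_l^i\,F(\sigma_l)^2\qquad(i=0,1).$$
Hence $\langle x,Dx\rangle\ge\|x\|^2/2$ on this span.

Put $K^{\pm}=D\pm2(I-\Pi_\chi)$. For any $x\in\mathbb R^N$, write $x_1=\Pi_\chi x$ and $x_2=x-x_1$. Then
$$\langle x,K^+x\rangle\ge\tfrac12\langle x_1,Dx_1\rangle-\langle x_2,Dx_2\rangle+2\|x_2\|^2\ge\tfrac14\|x\|^2,$$
$$\langle x_1-x_2,K^-x\rangle=\langle x_1,Dx_1\rangle-\langle x_2,Dx_2\rangle+2\|x_2\|^2\ge\tfrac12\|x\|^2.$$
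So $K^+$ is positive definite, and all singular values of $K^\pm$ lie in $[1/4,3]$.

Let $K=K^+$ if $\xi_1=1$ and $K=K^-$ otherwise. Set $R=(K^+)^{1/2}$ and $L=R^{-1}K$. Then $L^\top R=K$ and $\|L\|,\|R\|\le6$. Both $K^\pm$ agree with $D$ on the range of $\Pi_\chi$, which gives (b). The singular value bound gives (c), and $\bar K=D$ gives (d). ∎

## C Proof of the lower bound

We use two mixtures over signs, as in [21, 15]. The signal $\chi$ ranges over a family small enough to fit in the classes. The mask $\xi$ ranges over a much larger family, which the classes do not need to represent.

### C.1 The causal model

Let $d'=\lfloor d/2\rfloor$, and let $S=(S_1,S_2)$ be uniform on $\{\pm1\}^{d'}\times\{1,\dots,4n^2\}$. A law $P_{\chi,\xi}$ is indexed by two functions:

- $\chi(S_1)$, which is either identically zero or one of the $2^{d'}$ parity functions;
- $\xi(S_2)$, which is an arbitrary function with values in $\{\pm1\}^2$.

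Given $S$, let $L,R,K,\varphi_j$ denote the objects of Lemma (B.1) at the indices $(\chi(S_1),\xi(S_2))$. The latent variable $U$ and the proxies $W,V$ take values in $\{\pm1\}^N$. All densities below are relative to uniform measures. Given $S$, generate the variables as follows.

1. $A$ is a fair coin.
2. $U$ is uniform if $A=1$, and has density $1+2u^\top L\varphi_0$ if $A=0$.
3. Given $(U,A)$, the following variables are independent:
   - $W$ has density $1+w^\top R^\top U$;
   - $V$ has density $1+A\,v^\top L^\top U$;
   - $Y(1)\in\{\pm1\}$ has mean $U^\top R\varphi_0$;
   - $Y(0)$ is a fair sign.
4. $Y=Y(A)$.

By (a), these are valid distributions. We have $(W,Y(0),Y(1))\perp(A,V)\mid(U,S)$, as the proxy model requires. The propensity is
$$P(A=1\mid U,S)=\frac1{2(1+U^\top L\varphi_0)}\in[1/3,2/3].$$
Hence $\mathbb E[m(O;h)^2]\le3\|h\|^2$, and Assumption (2.1) holds.

We now integrate out $U$. Odd moments of a uniform sign vector vanish, so by (b) the conditional density of $(W,V,Y)$ given $(S,A)$ is
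$$\begin{cases}1+v^\top Kw+y\,(v+w)^\top\varphi_{-1}&\text{if }A=1,\\ 1+2w^\top\varphi_{-1}&\text{if }A=0.\end{cases}\tag{10}$$
By (a), both expressions are at least $1/2$.

### C.2 Bridges, witnesses and classes

By (10), for every $\mathbb R^N$-valued function $f(S)$,
$$T[Af^\top W]=A(Kf)^\top V,\qquad T^*[Af^\top V]=A(K^\top f)^\top W,\qquad TA=T^*A=A.\tag{11}$$
Also $r_0=A\varphi_{-1}^\top V$ and $\alpha_0=A/P(A=1\mid S,W)=2A(1+\varphi_{-1}^\top W)$. Therefore
$$h_0=A\varphi_0^\top W,\qquad q_0=2A(1+\varphi_0^\top V)$$
are bridges. Since $\mathbb E[U\mid S]=L\varphi_0$,
$$\theta=\langle\alpha_0,h_0\rangle=\mathbb E\langle\varphi_0,\varphi_{-1}\rangle=\mathbb E[Y(1)].\tag{12}$$

The witnesses of $h_0$ are $A\varphi_1^\top V,\ A\varphi_2^\top W,\dots$, and those of $q_0$ are $2A(1+\varphi_1^\top W),\ 2A(1+\varphi_2^\top V),\dots$. The chain equations in (2) follow from (11) and (b). On the invariant subspaces of linear functions in (11), $T^*T$ and $TT^*$ act as $K^\top K$ and $KK^\top$, and both fix $A$. Property (c) thus gives the last condition in (2) for both bridges, with $\|\psi\|\le2$.

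Let $\mathcal H$ consist of the functions
$$A\varphi_{\chi(S_1),j}^\top W\qquad\text{and}\qquad2A\big(1+\varphi_{\chi(S_1),j}^\top W\big)$$
for all allowed $\chi$ and all $0\le j\le k$. Let $\mathcal F_X$ consist of all differences of such functions, now with $-1\le j\le k$. Define $\mathcal Q$ and $\mathcal F_Z$ in the same way with $V$ in place of $W$.

These classes do not depend on $\xi$, obey the required bounds, and contain all bridges and witnesses. When closedness is imposed, it follows from (11) and the second part of (b). Each class has at most $16(k+2)^22^d$ elements. This is at most $e^d$ when $n_0$ is large, because $d\ge\log n_0$.

### C.3 Indistinguishability

Let $M_0$ be the law of the sample when $\chi\equiv0$ and the function $\xi$ is uniformly random. Let $M_1$ be its law when $\chi$ is a uniformly random parity and $\xi$ is independent and uniformly random.

*Removing the mask.* Let $\bar P_\chi$ be the law of one observation obtained by replacing $K$ with $\bar K$ in (10). The $n$ observed values of $S_2$ are distinct with probability at least $7/8$. In that case the corresponding values of $\xi$ are independent. Hence, for each $\chi$, the mixture of $P_{\chi,\xi}^n$ over $\xi$ is within $1/8$ of $\bar P_\chi^n$ in total variation.

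*Hiding the parity.* By (d), $\bar P_\chi$ depends on $\chi$ only through $\varphi_{\chi,-1}$, which is affine in $\chi$. By (10) and (e),
$$\frac{d\bar P_\chi}{d\bar P_0}=1+\chi(S_1)\,\Psi(A,W,V,Y),\qquad|\Psi|\le C_2s^{b+1},$$
for a function $\Psi$ that does not depend on $\chi$. Under $\bar P_0$, the variable $\Psi$ has mean zero and is independent of $S_1$. Distinct parities are orthogonal. Therefore the chi-square divergence of the parity mixture of $\bar P_\chi^n$ from $\bar P_0^n$ equals
$$2^{-d'}\big[(1+\mathbb E\Psi^2)^n-1\big]\le2^{-d'}\exp\big(C_2^2\,n\,s^{2b+2}\big).$$

Choose $s=c_1\delta^{1/(1+b)}$, where $c_1\le1$ and $C_2^2c_1^2\le1/8$. The divergence is then at most $2\cdot2^{-d/2}e^{d/8}$, which is at most $1/4$ for $d\ge10$. The corresponding total variation distance is at most $1/4$. Combining the two steps,
$$\operatorname{TV}(M_0,M_1)\le\tfrac18+\tfrac14+\tfrac18=\tfrac12.\tag{13}$$

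### C.4 Proof of Theorem (4.2)

By (12) and (e), $\theta$ takes a single value when $\chi\equiv0$, and that value plus $\Gamma$ for every parity. By (13), the two error probabilities of any test between $M_0$ and $M_1$ sum to at least $1/2$. Thresholding an estimator at the midpoint therefore shows that
$$\sup_{\chi,\xi}\mathbb E|\tilde\theta-\theta|\ge\Gamma/8\ge cs^{2b+1}\ge c'\delta^{\,2-1/(1+b)}.$$

The law of $X$ is the same throughout the family. By (e), every alternative outcome bridge is at distance at least $cs^b$ from the null one. Thresholding the distance from $\tilde h$ to the null bridge gives, in the same way,
$$\sup_{\chi,\xi}\mathbb E\|\tilde h-h_0\|\ge c'\delta^{\,b/(1+b)}.$$
For $\beta>0$ the target $h_0$ is unambiguous, since the source condition makes it the minimum-norm solution.

It remains to obtain the term $n^{-1/2}$. Let all variables be independent, let $A$ be fair, and let $Y=Y(0)=Y(1)\in\{\pm1\}$ have mean $\mu\in\{0,\mu_1\}$, where $\mu_1=1/(4\sqrt n)$. The bridges $h_0=\mu A$ and $q_0=2A$ are fixed by $T$ and $T^*$, so they serve as their own witnesses. Take $\mathcal H=\mathcal Q=\{0,\mu_1A,2A\}$, with their differences as critics. All assumptions hold, including closedness. The chi-square divergence between the two sample laws is $(1+\mu_1^2)^n-1\le1/4$, so the risk is at least $c\,n^{-1/2}$.

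For the bound on $\theta$, we use whichever of the two constructions gives the larger risk. ∎
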